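# Linearly Parameterized Factors without Spurious Local Minima: A Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior knowledge about a low-rank matrix is often imposed by letting its two factors depend linearly on a parameter. Chen, Li and Ma showed that the resulting completion problem is well behaved under a condition called correlated parametric factorization, and asked for the geometric reason. We determine all linear parameterizations whose least squares problem has no spurious local minimum, for any data and any number of row and column blocks. Up to isometry, they are exactly those that satisfy correlated parametric factorization. They are also exactly the orthogonal sums of ten classical models over the real numbers, the complex numbers and the quaternions. Membership is decided by two rank computations. Every other parameterization has spurious local minima at every width of at least two, and these survive random sampling of the entries. For separately parameterized factors we also settle width one, where the only further examples are the normed products of Hurwitz, such as octonion multiplication.

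## 1 Introduction

Low-rank matrices are commonly estimated by fitting a product $XY^\top$ to a data matrix $M$. With full observations, this nonconvex problem has no spurious local minimum for any $M$ (Baldi and Hornik, 1989). The geometric theory of matrix completion starts from this fact.

Prior information changes the problem. Following Chen, Li and Ma (2020), suppose that $X(\theta)\in\mathbb R^{n_1\times r}$ and $Y(\theta)\in\mathbb R^{n_2\times r}$ are linear in $\theta\in\mathbb R^d$. Their two main examples are:

- subspace constraints, where $X=\widetilde U\Theta_A$ and $Y=\widetilde V\Theta_B$ with known $\widetilde U,\widetilde V$;
- skew-symmetry, where $X=[\Theta_A,-\Theta_B]$ and $Y=[\Theta_B,\Theta_A]$.

They study a sampled and penalized version of
$$
f_{\rm bal}(\theta)=\tfrac12\|X(\theta)Y(\theta)^\top-M\|^2+\tfrac18\|X(\theta)^\top X(\theta)-Y(\theta)^\top Y(\theta)\|^2. \tag{1.1}
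$$
Their key assumption is *correlated parametric factorization* of the ground truth $M^\star$: for each $\theta$ there is a $\xi$ with
$$
X(\xi)Y(\xi)^\top=M^\star,\quad X(\xi)^\top X(\xi)=Y(\xi)^\top Y(\xi),\quad X(\theta)^\top X(\xi)+Y(\theta)^\top Y(\xi)\succeq0. \tag{1.2}
$$
They verify (1.2) for the two examples by different calculations, and ask what geometry lies behind it. This leads to a larger question: which linear structures preserve the theorem of Baldi and Hornik?

A single parameterization can do so by accident, for instance when its products fill a linear space. But models come in families. Adding users or channels adds row blocks, and raising the rank adds column blocks. We therefore take independent parameters $\theta_{il}\in\mathbb R^d$, for $i\le n$ and $l\le k$, and form the block matrices
$$
\mathbf X=[X(\theta_{il})],\qquad \mathbf Y=[Y(\theta_{il})]. \tag{1.3}
$$
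We call (1.3) the *extension of size $n$ and width $k$*, and write $\mathcal M_{n,k}$ for the set of products $\mathbf X\mathbf Y^\top$. Extensions of the two examples are again subspace-constrained and skew-symmetric models.

We classify the parameterizations whose extensions have no spurious local minima. In this setting (1.2) turns out to be necessary as well as sufficient, up to isometry. Its geometric meaning is that (1.1) is a sum of positive semidefinite low-rank approximation problems over $\mathbb R$, $\mathbb C$ or $\mathbb H$. Subspace constraints give a real problem, and skew-symmetry gives a complex one.

### 1.1 Related Work

Landscape guarantees for matrix completion were developed by Ge, Lee and Ma (2016) and Ge, Jin and Zheng (2017). For subspace constraints, Zilber and Nadler (2022) and Yang and Ma (2026) obtain guarantees from fewer samples. Baldi and Lu (2012) extend the Baldi–Hornik theorem to complex matrices. These results give sufficient conditions for prescribed models.

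Several structured families have been studied individually. Kohn, Merkh, Montúfar and Trager (2022) exhibit non-global minima in linear convolutional networks. Le, Riccietti and Gribonval (2023) give support patterns with a favorable landscape. The closest necessary and sufficient conditions that we know concern the optimality of truncated singular value decompositions. Mor (2026) characterizes the tubal products with this property, and Hoyos and Kileel (2026) characterize the inner products on a suitable $*$-algebra. We assume no algebra and no decomposition. Both emerge from the absence of spurious local minima.

The proof borrows several classical ideas. Our normal form is a variant of operator scaling (Gurvits, 2004) and of semisimplification of quiver representations (King, 1994). The description of the extreme eigenspaces in Lemma 3.3 adapts a standard argument for unital quantum channels (Kribs, 2003). The final case analysis is the classification of real graded division algebras (Wall, 1964), which also underlies the tenfold way of Altland and Zirnbauer (1997). The property that we classify is related to the spherical two-piece property of Banchoff (1970). The main new step is the construction of spurious minima in Proposition 3.5.

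### 1.2 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and the real Frobenius inner product, also for tuples of matrices. Products involving a tuple are taken componentwise. The letter $\mathbb F$ denotes $\mathbb R$, $\mathbb C$ or $\mathbb H$, and $Z^*$ is the conjugate transpose. Matrices over $\mathbb F$ are regarded as real matrices by replacing each entry with its usual real block.

### 1.3 Organization of the Paper

Section 2 states the results, and Section 3 proves them. Section 4 discusses their scope. Four auxiliary lemmas are proved in the appendix.

## 2 Main Results

### 2.1 Assumptions and Definitions

**Assumption 1.** The maps $X,Y$ are linear and *reduced*: no $\theta\ne0$ satisfies $X(\theta)Y(\theta')^\top=X(\theta')Y(\theta)^\top=0$ for all $\theta'$.

Discarding such directions does not change any $\mathcal M_{n,k}$, so linearity is the only restriction. Assumption 1 is in force throughout.

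A set $\mathcal M$ is **benign** if, for every data matrix $M$, every local minimizer of $\|\cdot-M\|^2$ on $\mathcal M$ is global. This is a property of the set. If it fails, then every continuous parameterization of $\mathcal M$, linear or not, has a spurious local minimum for some $M$.

Two parameterizations are **equivalent** if, after an invertible linear change of $\theta$, all inner products $\langle\mathbf X\mathbf Y^\top,\mathbf X'\mathbf Y'^\top\rangle$ agree in all extensions. Their sets $\mathcal M_{n,k}$ are then linearly isometric, so one is benign exactly when the other is.

A parameterization is **correlated** if some $\mathcal M_{n,1}$ contains a matrix of rank $r$, and every extension satisfies (1.2) for every $M^\star\in\mathcal M_{n,k}$.

An **orthogonal sum** of parameterizations has block diagonal factors, with independent parameters in the blocks.

The ten **classical** parameterizations are listed below. The matrices $Z,Z'$ range freely over matrices of fixed sizes over $\mathbb F$. The fixed matrix $\Sigma$ is diagonal with entries $\pm1$, and $J$ is block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

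| Model | $\mathbb F$ | $X$ | $Y$ | $XY^*$ |
|---|---|---|---|---|
| rectangular | $\mathbb R,\mathbb C,\mathbb H$ | $Z$ | $Z'$ | $ZZ'^*$ |
| Hermitian | $\mathbb R,\mathbb C,\mathbb H$ | $Z$ | $Z\Sigma$ | $Z\Sigma Z^*$ |
| real skew-symmetric | $\mathbb R$ | $Z$ | $ZJ^\top$ | $ZJZ^\top$ |
| complex symmetric | $\mathbb C$ | $Z$ | $\bar Z$ | $ZZ^\top$ |
| complex skew-symmetric | $\mathbb C$ | $Z$ | $\bar ZJ^\top$ | $ZJZ^\top$ |
| quaternion skew-Hermitian | $\mathbb H$ | $Z$ | $-Z\mathrm i$ | $Z\mathrm iZ^*$ |

### 2.2 A Classification Theorem

Each entry of $X(\theta)Y(\theta')^\top$ is a bilinear form $\theta^\top C\theta'$. Let $K=(K_c)$ list the symmetric and skew-symmetric parts of all these matrices $C$. On $d\times d$ matrices, define
$$
\Phi(H)=\sum_cK_cHK_c^\top,\qquad \mathcal E=\{(g,h):gK=Kh\}.
$$

**Theorem 2.1.** *The following are equivalent.*

*(a) $\mathcal M_{n,k}$ is benign for all $n$ and $k$.*

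*(b) $\mathcal M_{n,k}$ is benign for one pair with $k\ge2$ and $n\ge2kd$.*

*(c) $\operatorname{rank}\Phi=\dim\mathcal E$.*

*(d) The parameterization is equivalent to an orthogonal sum of classical ones.*

*(e) The parameterization is equivalent to a correlated one.*

Condition (c) is checked by linear algebra and does not involve the data. The next result gives the meaning of (1.2).

**Proposition 2.2.** *Each extension of a correlated parameterization has linear coordinates $Z_j\in\mathbb F_j^{m_j\times r_j}$ such that, for every $M$,*
$$
f_{\rm bal}=\sum_jc_j\|Z_jZ_j^*-H_j\|^2+\text{const},
$$
*with $c_j>0$ and $H_j$ Hermitian. Every local minimum of $f_{\rm bal}$ is global.*

### 2.3 Separately Parameterized Factors

A parameterization is **separated** if $\theta=(x,y)$, where $X$ depends only on $x$ and $Y$ only on $y$. The product $b(x,y)=X(x)Y(y)^\top$ can then be any bilinear map. We call it **normed** if $\|b(x,y)\|=\|x\|\|y\|$ for some Euclidean norms on $x$ and $y$. These are the compositions of quadratic forms studied by Hurwitz.

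**Theorem 2.3.** *For a separated parameterization, $\mathcal M_{n,1}$ is benign for all $n$ if and only if the parameterization is equivalent to an orthogonal sum of rectangular and normed ones.*

The two theorems decide many concrete cases.

**Corollary 2.4.**

1. *(Side information for each column.) Let column $l$ of $X$ range over a subspace $U_l\ne0$, and column $l$ of $Y$ over $V_l\neq0$. Then (a) holds if and only if the spaces $U_l\otimes V_l$ are pairwise equal or orthogonal.*
2. *(Convolution.) If $b$ is the full convolution of filters of lengths $s$ and $t$, then (a) holds if and only if $\min(s,t)=1$.*
3. *(Matrices over an algebra.) Let $b$ be the product of a finite-dimensional unital real algebra with an inner product. If (a) holds, the algebra is associative and semisimple. Conversely, (a) holds for every unital real matrix algebra closed under transposition, with the Frobenius norm.*

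Fixed sparsity patterns are a special case of part 1. By part 3 and Theorem 2.3, octonion matrix factorization is benign in all sizes at width one, and at no larger width.

### 2.4 Implication for Matrix Completion

The proof of Theorem 2.1 shows that all orthogonal sums of classical parameterizations are correlated. The completion theorem of Chen, Li and Ma therefore applies to all of them. Outside this class, spurious minima remain even when a constant fraction of the entries is observed.

**Theorem 2.5.** *Suppose that the conditions of Theorem 2.1 fail, and fix $k\ge2$ and $p\in(0,1]$. There are $n\le 2kd$, a data matrix $M_0$ for the extension of size $n$, and $c>0$ with the following property. Let $M$ be the $m\times m$ tiling of $M_0$, and let $\mathcal P_\Omega$ keep each entry independently with probability $p$. With probability tending to one as $m\to\infty$, the loss*
$$
p^{-1}\|\mathcal P_\Omega(\mathbf X\mathbf Y^\top-M)\|^2
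$$
*of the extension of size $mn$ and width $k$ has a local minimum that exceeds the infimum by at least $c\|M\|^2$.*

The rank, condition number and incoherence of $M$ do not depend on $m$.

## 3 Proofs

We first put $K$ in a normal form in which $\Phi$ is a self-adjoint contraction. We then turn eigenvalues other than $0,\pm1$ into spurious minima. The remaining case is algebraic.

### 3.1 An Auxiliary Operator

Passing to width $k$ replaces $K$ by $I_k\otimes K$, so we set up the notation for $k=1$. Let $\Theta\in\mathbb R^{n\times d}$ have rows $\theta_i^\top$. Let $\mathcal H_n$ be the space of tuples $(M_c)$ of $n\times n$ matrices, where $M_c$ has the same symmetry type as $K_c$.

Regrouping entries and taking symmetric and skew-symmetric parts identifies the data space isometrically with $\mathcal H_n$. The product becomes $\beta(\Theta)=\Theta K\Theta^\top$, and
$$
\langle\beta(\Theta),\beta(\Theta')\rangle=\langle\Theta'^\top\Theta,\Phi(\Theta'^\top\Theta)\rangle. \tag{3.1}
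$$
The operator $\Phi$ is self-adjoint and commutes with transposition. Reducedness says that the $K_c$ have no common kernel, that is, $\Phi(I)\succ0$.

A *spurious point* is a $\Theta$ of full column rank that is a non-global local minimizer of $f_M(\Theta)=\|\beta(\Theta)-M\|^2$ for some $M$. We call $K$ *tame* if it has no spurious point with at most $2d$ rows.

**Lemma 3.1.** *The product $\beta(\Theta)$ determines whether $\Theta$ has full column rank. If there is a spurious point with $n_0$ rows, then $\mathcal M_{n,1}$ is not benign for any $n\ge n_0$.*

The *orbit* of $K$ is $\{GKG^\top:G\text{ invertible}\}$. All its members have the same sets of products. We call $K$ *normalized* if
$$
D:=\Phi(I)^{1/2}\succ0\qquad\text{and}\qquad DKD=K.
$$

**Lemma 3.2.** *The closure of the orbit of $K$ contains a normalized tuple $K^0$. If $K$ is separated, $K^0$ can be chosen separated.*

Put $\mathfrak g=\{g:gK+Kg^\top=0\}$, so that $\beta(\Theta e^g)=\beta(\Theta)$ for $g\in\mathfrak g$. For normalized $K$, also put
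$$
\mathcal A_\pm=\{S:SK=\pm KS\},\quad \mathcal B=\{S=S^\top:S\perp\mathfrak g\},\quad \mathcal N=\{D^2g+g^\top D^2:g\in\mathfrak g\}.
$$
The spaces $\mathcal A_\pm$ are closed under transposition, and their elements commute with $D$. The condition $\Theta^\top\Theta\in\mathcal B$ plays the role of balancing the factors.

**Lemma 3.3.** *Let $K$ be normalized.*

1. *$\Phi(D^sHD^t)=D^{-s}\Phi(H)D^{-t}$. In particular, $\Phi(D)=D$ and $\Phi(D^2)=I$. For $g\in\mathfrak g$, we have $\Phi(Hg)=-\Phi(H)g^\top$.*
2. *The spectrum of $\Phi$ lies in $[-1,1]$, and the eigenspace for $\pm1$ is $D\mathcal A_\pm$.*
3. *The symmetric matrices split as $\mathcal B\oplus\mathcal N$, orthogonally for the form $\langle\cdot,\Phi(\cdot)\rangle$. This form is negative definite on $\mathcal N$, and $D^2\in\mathcal B$.*
4. *Suppose that $\Theta_0$ locally minimizes $f_M$ subject to $\Theta^\top\Theta\in\mathcal B$. If $\Theta_0^\top\Theta_0$ lies in a neighborhood of $D^2$ depending only on $K$, then $\Theta_0$ is an unconstrained local minimizer.*

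For $N\in\mathcal H_d$, let $L_N(H)=\sum_cN_cHK_c^\top$. This operator is self-adjoint, $L_K=\Phi$, and $\langle H,L_N(H)\rangle=\langle N,\beta(H)\rangle$. We also use
$$
\langle L_N(I),g\rangle=\tfrac12\langle N,gK+Kg^\top\rangle. \tag{3.2}
$$
The next lemma produces data with a prescribed top eigenspace.

**Lemma 3.4.** *Let $K$ be normalized. There is $\gamma>0$ such that, for every $G$ near $D$ with $G^\top G\in\mathcal B$, some $N\in\mathcal H_d$ satisfies*
$$
\|H\|^2-\langle N,\beta(H)\rangle\ge\gamma\operatorname{dist}(H,G\mathcal A_+)^2\qquad\text{for all }H,
$$
*with the left side vanishing on $G\mathcal A_+$.*

### 3.2 Construction of Spurious Minima

Since $K_c^\top=\pm K_c$, there is an orthogonal decomposition $\mathbb R^d=\bigoplus_iV_i$ into irreducible $K$-invariant subspaces. Isomorphic summands are orthogonally isomorphic. The operator $\Phi$ acts separately on each block $(i,j)$ of this decomposition.

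**Proposition 3.5.** *Let $K$ be tame, and let $K^0$ be a normalized tuple in the closure of its orbit.*

*(i) $K^0$ belongs to the orbit of $K$.*

*Changing coordinates so that $K=K^0$, we further have:*

*(ii) $\langle S,\Phi(S)\rangle\ge0$ for $S\in\mathcal B$. No symmetric eigenvector of $\Phi$ that commutes with $D$ has its eigenvalue in $(-1,0)$.*

*(iii) $\Phi$ has no eigenvalue in $(0,1)$ on a block $(i,j)$ with $i\ne j$.*

#### 3.2.1 An exchange inequality

Let $D$ be the matrix attached to $K^0$. Call $N\in\mathcal H_d$ *admissible* if $\langle N,HK^0H^\top\rangle\le\|H\|^2$ for all $H$. We claim that
$$
\langle N,T\rangle\le\|K^0\|\,\|T\|\qquad\text{for admissible $N$ and }T\in\mathcal M_{d,1}. \tag{3.3}
$$

Fix $\rho\in(0,1)$. Take $K'$ in the orbit of $K$ and close to $K^0$, with associated maps $\beta',\Phi'$. Use the block diagonal data $\beta'(D)\oplus\rho N$, and split $\Theta$ into two square blocks $\Theta_1,\Theta_2$. The loss is
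$$
\|\beta'(\Theta_1)-\beta'(D)\|^2+2\langle\Phi'(\Theta_1^\top\Theta_1),\Theta_2^\top\Theta_2\rangle-2\rho\langle N,\beta'(\Theta_2)\rangle+\|\beta'(\Theta_2)\|^2+\rho^2\|N\|^2.
$$
For $\Theta_1$ near $D$, the matrix $\Phi'(\Theta_1^\top\Theta_1)$ is near $I$, so the second term dominates the third. Thus $(D,0)$ is a local minimizer of full column rank, and by tameness it is global.

Comparison with the product $0\oplus tT$, for $t\ge0$, gives
$$
\|\beta'(D)\|^2-2t\rho\langle N,T\rangle+t^2\|T\|^2\ge0.
$$
Let $K'\to K^0$, then let $\rho\to1$, and optimize over $t$. This proves (3.3).

#### 3.2.2 Proof of (i)

Here $L$ and $\mathcal A_+$ refer to $K^0$. Let $\mathcal T=\{gK^0+K^0g^\top\}\subset\mathcal H_d$. The map $(G,\Gamma)\mapsto G(K^0+\Gamma)G^\top$, with $\Gamma\in\mathcal T^\perp$, is a submersion at $(I,0)$. Hence the orbit of $K$ contains points $K^0+\Gamma$ with $\Gamma\in\mathcal T^\perp$ arbitrarily small.

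Suppose that $\Gamma\ne0$. By (3.2), $L_\Gamma(I)=0$. For $S\in\mathcal A_+$ it follows that $L_\Gamma(DS)=L_\Gamma(I)D^{-1}S=0$. So $L_\Gamma$ annihilates the top eigenspace of $L_{K^0}$. The spectral gap then gives an $\eta>0$, independent of $\Gamma$, such that $N=K^0+\eta\Gamma/\|\Gamma\|$ is admissible.

Apply (3.3) with $T=K^0+\Gamma$. Since $K^0\in\mathcal T$,
$$
\|K^0\|^2+\eta\|\Gamma\|\le\|K^0\|\sqrt{\|K^0\|^2+\|\Gamma\|^2}\le\|K^0\|^2+\tfrac12\|\Gamma\|^2.
$$
This is impossible for $0<\|\Gamma\|<2\eta$. Hence $K^0$ is in the orbit.

#### 3.2.3 Proof of (ii)

Let $S\in\mathcal B$, and put $P=D^2+\varepsilon S$ for small $\varepsilon>0$. Apply Lemma 3.4 to $G=P^{1/2}$, and then (3.3) to $T=\beta(G)$. Writing $\tau=\operatorname{tr}D^2=\|K\|^2$, we obtain
$$
(\tau+\varepsilon\operatorname{tr}S)^2\le\tau\langle P,\Phi(P)\rangle=\tau\big(\tau+2\varepsilon\operatorname{tr}S+\varepsilon^2\langle S,\Phi(S)\rangle\big).
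$$
Hence $\langle S,\Phi(S)\rangle\ge0$.

Now let $S\ne0$ be symmetric, commute with $D$, and satisfy $\Phi(S)=\varphi S$ with $\varphi\ne-1$. For $g\in\mathfrak g$,
$$
\varphi\langle DS,g\rangle=\langle S,\Phi(Dg)\rangle=-\langle S,Dg^\top\rangle=-\langle DS,g\rangle.
$$
So $DS\in\mathcal B$, and $\varphi\|S\|^2=\langle DS,\Phi(DS)\rangle\ge0$.

#### 3.2.4 Proof of (iii)

Suppose that $H\ne0$ is supported on block $(i,j)$ and $\Phi(H)=\varphi H$, with $0<\varphi<1$. Append new copies $V_i',V_j'$ of $V_i,V_j$. This gives a normalized tuple $\hat K$ on $\mathbb R^n=\mathbb R^d\oplus V_i'\oplus V_j'$, with $n\le2d$. Objects attached to $\hat K$ carry hats.

Let $S$ be $H+H^\top$ padded with zeros, so that $\hat\Phi(S)=\varphi S$. Define
$$
\mathcal I=\{A\in\mathbb R^{n\times d}:\hat KA=AK\},\qquad \mathcal Z=\{AA^\top:A\in\mathcal I,\ A^\top A=I,\ A^\top SA=0\}.
$$
We find a spurious minimum of a linear function on $\mathcal Z$, and then transfer it to $f_M$.

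**Step 1: a linear function on $\mathcal Z$.** We claim that there is a symmetric $B\in\hat{\mathcal A}_+$ such that $\psi(\Pi)=\operatorname{tr}(B\hat D^2\Pi)$ has a strict local minimizer $\Pi_1$ on $\mathcal Z$, while $\psi(\Pi_2)<\psi(\Pi_1)$ for some $\Pi_2\in\mathcal Z$.

Pass to $Q=\ker\Pi$, an invariant subspace isomorphic to $V_i\oplus V_j$. Minimizing $\psi(\Pi)$ means maximizing $\psi$ at the projector onto $Q$. The constraint $\Pi S\Pi=0$ holds if $Q$ contains $V_i$ or $V_j$. It forces $Q\cap(V_i\oplus V_j)\ne0$, since otherwise $\Pi$ is injective on the range of $S$.

Suppose first that $V_i\not\cong V_j$. A feasible $Q$ then contains $V_i$ or $V_j$. Take $B$ to be a positive combination of the projectors onto $V_i'$ and $V_j'$, scaled so that $V_i\oplus V_j'$ has value $1$ and $V_i'\oplus V_j$ has value $2$. Feasible subspaces near $V_i\oplus V_j'$ have the form $V_i\oplus U$ with $U\cong V_j$. Their value is below $1$ unless $U=V_j'$, which proves the claim in this case.

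Suppose next that $V_i\cong V_j$, with commutant $\mathbb F$. There are $m\ge4$ copies of this summand in $\mathbb R^n$, and we list $V_i,V_j$ first. Then $Q$ corresponds to a two-dimensional subspace of $\mathbb F^m$. Up to a positive constant, its value is the trace of the Hermitian matrix $B\in\mathbb F^{m\times m}$ on that subspace. Choose
$$
B=\operatorname{diag}(-1,0,1,0,\dots,0)+3(e_2e_4^*+e_4e_2^*).
$$
The feasible subspaces $Q_1=\operatorname{span}(e_2,e_3)$ and $Q_2=\operatorname{span}(e_1,e_2+e_4)$ have values $1$ and $2$.

A feasible $Q$ near $Q_1$ has an orthonormal basis $u,v$ with $u\in\operatorname{span}(e_1,e_2)$ and $u_1$ small. Orthogonality gives $|v_2|=|u_1||v_1|/|u_2|$. The value of $Q$ is therefore
$$
-|u_1|^2-|v_1|^2+|v_3|^2+6\operatorname{Re}(\bar v_2v_4)\le1-|u_1|^2-\Big(1-\frac{3|u_1|}{|u_2|}\Big)\sum_{a\ne3}|v_a|^2.
$$
This is below $1$ unless $Q=Q_1$. The claim follows.

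**Step 2: the data.** For $A\in\mathcal I$ we have $\hat DA=AD$, $A\mathfrak gA^\top\subset\hat{\mathfrak g}$ and $A^\top\hat{\mathfrak g}A\subset\mathfrak g$. Consequently,
$$
A^\top\hat{\mathcal B}A\subset\mathcal B,\qquad A^\top\hat{\mathcal N}A\subset\mathcal N,\qquad\Phi(A^\top SA)=\varphi A^\top SA. \tag{3.4}
$$
Write $S=S_0+S_1$ with $S_0\in\hat{\mathcal B}$ and $S_1\in\hat{\mathcal N}$. Apply Lemma 3.4 to $\hat K$ and $G=(\hat D^2+\varepsilon S_0)^{1/2}$. Pad $\Theta\in\mathbb R^{n\times d}$ with zero columns, and note that $\mathcal I$ consists of the first $d$ columns of the elements of $\hat{\mathcal A}_+$. We obtain $N\in\mathcal H_n$ with
$$
\|\Theta\|^2-\langle N,\beta(\Theta)\rangle\ge\gamma\operatorname{dist}(\Theta,G\mathcal I)^2, \tag{3.5}
$$
where the left side vanishes on $G\mathcal I$.

Take the data $M=N-\tfrac12\varepsilon^3B\hat K$. Put $R=\Theta^\top\Theta-D^2$. By (3.1) and $\Phi(D^2)=I$, the loss $f_M$ equals, up to an additive constant,
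$$
F(\Theta)=\langle R,\Phi(R)\rangle+2\big(\|\Theta\|^2-\langle N,\beta(\Theta)\rangle\big)+\varepsilon^3\langle B\hat K,\beta(\Theta)\rangle. \tag{3.6}
$$
When $\Theta^\top\Theta\in\mathcal B$, the first two terms are nonnegative, by (ii) and (3.5). For $A\in\mathcal I$ we also have $\langle B\hat K,\beta(AD)\rangle=\psi(AA^\top)$.

Write $\Pi_a=A_aA_a^\top$ for $a=1,2$. Since $A_a^\top SA_a=0$ and $\mathcal B\cap\mathcal N=0$, (3.4) gives $A_a^\top S_0A_a=0$. Thus $GA_a$ has Gram matrix $D^2$, and
$$
F(GA_a)=\varepsilon^3\big(\psi(\Pi_a)+o(1)\big). \tag{3.7}
$$

**Step 3: the spurious point.** Let $\mathcal C=\{AD:A\in\mathcal I,\ A^\top A=I,\ AA^\top=\Pi_1\}$, and fix a small $\delta>0$. Let $\Theta_\varepsilon$ minimize $F$ on the compact set
$$
\{\Theta:\Theta^\top\Theta\in\mathcal B,\ \operatorname{dist}(\Theta,\mathcal C)\le\delta\}.
$$
This set contains $GA_1$ for small $\varepsilon$. Hence the first two terms of (3.6) are $O(\varepsilon^3)$ at $\Theta_\varepsilon$.

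By (3.5), $\Theta_\varepsilon=GA_\varepsilon+O(\varepsilon^{3/2})$ with bounded $A_\varepsilon\in\mathcal I$. The form $\langle\cdot,\Phi(\cdot)\rangle$ is positive semidefinite on $\mathcal B$, and $\mathcal B$ is orthogonal to $\mathcal N$ for this form. So Cauchy–Schwarz gives $\Phi(R_\varepsilon)=O(\varepsilon^{3/2})$.

Put $C_\varepsilon=A_\varepsilon^\top A_\varepsilon-I\in\mathcal A_+$. Then $R_\varepsilon=D^2C_\varepsilon+\varepsilon A_\varepsilon^\top S_0A_\varepsilon+O(\varepsilon^{3/2})$, and applying $\Phi$ yields
$$
C_\varepsilon+\varepsilon\Phi(A_\varepsilon^\top S_0A_\varepsilon)=O(\varepsilon^{3/2}).
$$
Consider any sequence $\varepsilon\to0$ along which $A_\varepsilon\to A$. Then $A^\top A=I$, and $C_\varepsilon/\varepsilon$ tends to $C=-\Phi(A^\top S_0A)\in\mathcal A_+$.

Set $S'=A^\top SA$, $\nu=A^\top S_1A\in\mathcal N$ and $U=D^2C+S'$. Then $\Phi(U)=\Phi(\nu)$. The operator $\Phi$ exchanges $C$ and $D^2C$, and $\varphi^2\ne1$, so $S'$ is orthogonal to both. Therefore
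$$
\|DC\|^2+\varphi\|S'\|^2=\langle U,\Phi(U)\rangle=\langle\nu,\Phi(\nu)\rangle\le0.
$$
Thus $S'=0$ and $AA^\top\in\mathcal Z$. By (3.6) and (3.7), $\psi(AA^\top)\le\psi(\Pi_1)$. For small $\delta$, strict local minimality forces $AA^\top=\Pi_1$.

It follows that $\operatorname{dist}(\Theta_\varepsilon,\mathcal C)\to0$. For small $\varepsilon$, the point $\Theta_\varepsilon$ has full column rank and, by Lemma 3.3(4), is an unconstrained local minimizer. Its value is at least $\varepsilon^3(\psi(\Pi_1)+o(1))$, which exceeds $F(GA_2)$. This contradicts tameness. ∎

### 3.3 Proof of Theorem 2.1

Clearly (a) implies (b). We prove the other implications in cyclic order, using the following reformulation of (c).

**Lemma 3.6.** *Condition (c) holds if and only if the orbit of $K$ contains a normalized tuple for which the spectrum of $\Phi$ lies in $\{0,\pm1\}$.*

*Proof.* Both sides of (c) are constant on orbits. The map $(g,h)\mapsto\Phi(h)=g\Phi(I)$ is injective on $\mathcal E$, so $\dim\mathcal E\le\operatorname{rank}\Phi$ for every reduced tuple. Under the spectral condition, $\operatorname{rank}\Phi=\dim\mathcal A_++\dim\mathcal A_-\le\dim\mathcal E$. This gives (c).

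Conversely, assume (c) and take $K^0$ from Lemma 3.2. Semicontinuity gives
$$
\operatorname{rank}\Phi^0\le\operatorname{rank}\Phi=\dim\mathcal E\le\dim\mathcal E^0\le\operatorname{rank}\Phi^0,
$$
so equality holds throughout. The involution $(g,h)\mapsto(h^\top,g^\top)$ splits $\mathcal E$ into two eigenspaces, one of which is isomorphic to $\mathfrak g$. Neither dimension can drop in the limit, so $\dim\mathfrak g=\dim\mathfrak g^0$. The two orbits therefore have equal dimension. The complement of a semialgebraic set in its closure has smaller dimension than the set, so $K^0$ lies in the orbit of $K$. Assume from now on that $K=K^0$.

For $(g,h)\in\mathcal E$ we have $g=\Phi(hD^2)$. By dimension, these $g$ make up the range $\mathcal R$ of $\Phi$. Thus $\mathcal R$ is an algebra that contains $D$ and is closed under transposition. By the involution, $h\mapsto g$ is a bijection $\sigma$ of $\mathcal R$ with $\sigma(g^\top)=h^\top$. So $\sigma$ is similar to $\sigma^{-1}$.

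Since $\Phi(hD)=\sigma(h)D$, the restriction of $\Phi$ to $\mathcal R$ is similar to $\sigma$. The nonzero eigenvalues of $\Phi$ are therefore closed under inversion. They lie in $[-1,1]$, so they equal $\pm1$. ∎

#### 3.3.1 (b) implies (c)

By Lemma 3.1, $I_k\otimes K$ is tame. Apply Proposition 3.5 to it, with the normalized tuple $I_k\otimes K^0$. An eigenvector of $\Phi^0$ can be placed in position $(1,2)$ of a $k\times k$ block matrix. By (iii), $\Phi^0$ has no eigenvalue in $(0,1)$.

Let $E_{s,t}=\{H:DH=sH,\ HD=tH\}$. The operator $\Phi^0$ maps $E_{s,t}$ into $E_{1/s,1/t}$, so its spectrum on $E_{1,1}^\perp$ is symmetric about zero. An eigenvalue in $(-1,0)$ must therefore have an eigenvector $H\in E_{1,1}$. Placing $H$ and $H^\top$ in positions $(1,2)$ and $(2,1)$ contradicts (ii).

By (i) and Lemma 3.6, $I_k\otimes K$ satisfies (c). Widening multiplies both sides of (c) by $k^2$, so $K$ satisfies (c).

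#### 3.3.2 (c) implies (d)

Take $K$ as in Lemma 3.6. Then $\Phi$ is the projector onto $D\mathcal A_+$ minus the projector onto $D\mathcal A_-$. It vanishes on block $(i,j)$ unless $K|_{V_j}\cong\pm K|_{V_i}$. Group the summands by this relation. By (3.1), different groups contribute orthogonal terms to $\beta$. Within a group, the contributions are signed copies of one irreducible model. It remains to identify that model.

So let $K$ be irreducible. By the theorems of Schur and Frobenius, $\mathcal A_+$ is some $\mathbb F$. Its symmetric elements are scalars, so transposition acts as conjugation. Either $\mathcal A_-=0$, or $\mathcal A_-=\mathbb Fu$ with $u$ orthogonal. In the second case $K\cong-K$, so no signs are needed.

We may take $u^\top=\pm u$. For $\mathbb F=\mathbb H$ we may also take $u$ to commute with $\mathbb F$, because all automorphisms of $\mathbb H$ are inner. For $\mathbb F=\mathbb C$, either $u$ anticommutes with $\mathrm i$, or it commutes with $\mathrm i$ and can be made symmetric.

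The matrix $\log D$ is symmetric, lies in $\mathcal A_-$, and commutes with $\mathbb F$. Hence $D=I$, unless $u$ is symmetric and commutes with $\mathbb F$, in which case $D=e^{tu}$. Let $a$ run over the standard real basis of $\mathbb F$. Formula (3.1) becomes
$$
\langle\beta(\Theta),\beta(\Theta')\rangle=\|D\|^{-2}\sum_a\big(\langle\Theta,\Theta'Da\rangle^2-\langle\Theta,\Theta'Dau\rangle^2\big), \tag{3.8}
$$
with the second term absent if $\mathcal A_-=0$. We choose orthonormal coordinates on each row of $\Theta$, as a module over $\mathbb F\oplus\mathcal A_-$, and stack the rows. Up to positive constants, (3.8) takes the following forms.

- If $\mathcal A_-=0$, it is $|z^*z'|^2$. This is the inner product for the model $zz^*$ over $\mathbb F$.
- If $u$ is symmetric and commutes with $\mathbb F$, split $z=(x,y)$ along its eigenspaces. We get $\operatorname{Re}(x^*x'y'^*y)$, for the model $xy^*$ over $\mathbb F$.
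- If $\mathbb F=\mathbb R$ and $u$ is skew, then $u$ is a complex structure. We get $\operatorname{Re}\big((z^*z')^2\big)$, for the model $zz^\top$ over $\mathbb C$.
- If $\mathbb F=\mathbb C$ and $u$ is symmetric and antilinear, then $u$ is a conjugation. We get $|z^*z'|^2-|z^\top z'|^2$, for the model $xy^\top-yx^\top$, where $z=x+\mathrm iy$.
- If $\mathbb F=\mathbb C$ and $u$ is skew and antilinear, the algebra is $\mathbb H$, with $u=\mathrm j$. Writing $z^*z'=w_1+w_2\mathrm j$, we get $|w_1|^2-|w_2|^2$, for the model $z\mathrm iz^*$.
- If $\mathbb F=\mathbb H$ and $u$ is skew, the algebra is $\mathbb H\otimes\mathbb C=\mathbb C^{2\times2}$, acting on complex matrices $Z=[z_1,z_2]$. Write $Z^*Z'=w_1+w_2u$ with $w_1,w_2\in\mathbb H$. We get $|w_1|^2-|w_2|^2=\operatorname{Re}\det(Z^*Z')$, for the model $z_1z_2^\top-z_2z_1^\top$.

Sums of copies of these models, with signs in the first case, are the ten classical parameterizations.

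#### 3.3.3 (d) implies (e)

Being correlated is preserved by orthogonal sums. Extensions of classical models are classical of the same type, and they reach rank $r$ for large $n$. So it suffices to check (1.2) for each row of the table.

Every product has a balanced representation $\xi$, that is, one satisfying the first two conditions of (1.2). It is supplied by the singular value decomposition, the spectral theorem, or the decompositions of Youla and Takagi (Horn and Johnson, 2013; Rodman, 2014).

Put $T=X(\theta)^*X(\xi)+Y(\theta)^*Y(\xi)$. In the last five rows, $T=W+\sigma(W)$ with $W=X(\theta)^*X(\xi)$, where $\sigma(W)$ is respectively
$$
\Sigma W\Sigma,\qquad JWJ^\top,\qquad\bar W,\qquad J\bar WJ^\top,\qquad-\mathrm iW\mathrm i.
$$
In the first row, take $\sigma$ to be the identity. In each case $\sigma$ is an involutive $*$-automorphism fixing $T$. Polar decomposition inside its fixed algebra gives a unitary $R=\sigma(R)$ with $TR\succeq0$. The pair $(X(\xi)R,Y(\xi)R)$ belongs to the model and satisfies (1.2).

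#### 3.3.4 Proof of Proposition 2.2, and (e) implies (a)

A widened correlated parameterization is correlated, so take $k=1$. Let $\mathcal L$ be the space of stacked factors $\left[\begin{smallmatrix}X(\theta)\\Y(\theta)\end{smallmatrix}\right]$. Define
$$
\mathcal S=\operatorname{span}\{Z^\top Z':Z,Z'\in\mathcal L\},\qquad\mathcal G=\{R\in\mathsf O(r):\mathcal LR=\mathcal L\},\qquad\mathcal U=\operatorname{span}\mathcal G.
$$
Then $\mathcal U$ is a unital algebra closed under transposition, and $\mathcal S$ is a bimodule over it. The orthogonal projection $E$ onto $\mathcal U$ is a bimodule map. It preserves positive definiteness, as one sees by testing against spectral projectors in $\mathcal U$.

We first show that $E$ is injective on $\mathcal S$. Choose $M^\star=\beta(\Theta)$ of rank $r$. After appending rows, we may assume that $\Theta$ has full column rank. By Lemma 3.1, the row blocks $W_i\in\mathcal L$ of a balanced representation of $M^\star$ span $\mathcal L$. Any other balanced representation has blocks $W_iR$ with $R$ orthogonal, and therefore $R\in\mathcal G$.

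Each $T\in\mathcal S$ can be written as $\sum_iZ_i^\top W_i$ with $Z_i\in\mathcal L$. By (1.2), $TR\succeq0$ for some $R\in\mathcal G$. If $E(T)=0$, then $\operatorname{tr}(TR)=0$, so $T=0$.

The ideal $E(\mathcal S)$ contains $E(\sum_iW_i^\top W_i)\succ0$, so it equals $\mathcal U$. Take $\omega\in\mathcal S$ with $E(\omega)=I$. By injectivity, $\omega$ commutes with $\mathcal U$, and $T=\omega E(T)$ for all $T\in\mathcal S$. In particular, $\omega$ is invertible. The element $\zeta=E(\omega^\top\omega)\succ0$ is central in $\mathcal U$. For $Z=\left[\begin{smallmatrix}\mathbf X\\\mathbf Y\end{smallmatrix}\right]$, expanding (1.1) gives
$$
f_{\rm bal}-\tfrac12\|M\|^2=\tfrac18\|Z^\top Z\|^2-\langle M,\mathbf X\mathbf Y^\top\rangle=\tfrac18\operatorname{tr}\big(\zeta E(Z^\top Z)^2\big)-\langle M,\mathbf X\mathbf Y^\top\rangle.
$$

By the structure theorem for real matrix $*$-algebras, $\mathcal U\cong\bigoplus_j\mathbb F_j^{r_j\times r_j}$, and the module $\mathcal L^n$ is isometric to $\bigoplus_j\mathbb F_j^{m_j\times r_j}$. Since $\langle E(Z^\top Z),a\rangle=\langle Z,Za\rangle$ for $a\in\mathcal U$, the components of $E(Z^\top Z)$ are positive multiples of $Z_j^*Z_j$. The quadratic form $\langle M,\mathbf X\mathbf Y^\top\rangle$ is $\mathcal G$-invariant, so its operator commutes with $\mathcal U$. That operator therefore multiplies each $Z_j$ on the left by a Hermitian matrix. Completing squares gives the formula in Proposition 2.2.

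We recall why $\|ZZ^*-H\|^2$ has no spurious local minimum. At a local minimizer, rotate the columns $z_l$ to be orthogonal. Stationarity gives $Hz_l=\|z_l\|^2z_l$. Let $v$ be a unit eigenvector orthogonal to all columns, with eigenvalue $\lambda$. Replacing $z_l$ by $z_l+tv$ changes the objective by $2t^2(\|z_l\|^2-\lambda)+t^4$. So the numbers $\|z_l\|^2$ are the largest positive eigenvalues of $H$, padded with zeros if necessary. All local minima thus have the same value, and by coercivity it is the global minimum.

Finally, a balanced representation of a local minimizer on $\mathcal M_{n,k}$ locally minimizes $f_{\rm bal}$, hence globally. Every product has a balanced representation, so the original minimizer is global on $\mathcal M_{n,k}$. This proves Proposition 2.2 and Theorem 2.1. ∎

### 3.4 Analysis for Separately Parameterized Factors

Write $b(x,y)=(x^\top C_cy)_c$. The tuple $K$ consists of the pairs $\tfrac12\left(\begin{smallmatrix}0&C_c\\\pm C_c^\top&0\end{smallmatrix}\right)$.

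#### 3.4.1 Proof of Theorem 2.3

For a normed model, stack the parameters into vectors $x,y$, so that $\|\beta\|=\|x\|\|y\|$. Every product has a representation with $\|x\|=\|y\|$. Adding $\frac14(\|x\|^2-\|y\|^2)^2$ to the loss turns it into $\frac14\|zz^\top-H\|^2+\text{const}$, with $z=(x,y)$. The last two paragraphs of Section 3.3.4 show that the model is benign. Rectangular models are benign by Theorem 2.1. Orthogonal sums give Cartesian products of benign sets, which are benign.

Conversely, by Lemmas 3.1 and 3.2 and Proposition 3.5, we may assume that $K$ is tame, separated and normalized. The algebra generated by $K$ contains $(\sum_cC_cC_c^\top)\oplus0$, and hence contains $\Sigma=\operatorname{diag}(I,-I)$. So every $V_i$ is separated. The map $H\mapsto\Sigma H$ anticommutes with $\Phi$, so the spectrum of $\Phi$ on each block is symmetric.

By (iii), the spectrum on a block with $i\ne j$ lies in $\{0,\pm1\}$. Thus nonisomorphic summands contribute orthogonally. If $V_i\cong V_j$ with $i\ne j$, block $(i,i)$ has the same spectrum as block $(i,j)$. Section 3.3.2, with $u=\Sigma$, shows that the copies of $V_i$ form a rectangular model.

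It remains to treat a summand that occurs once, and we restrict $K$ to it. The matrix $\Sigma\log D$ is symmetric and commutes with $K$, so it is scalar. Hence every symmetric matrix that is block diagonal for $(x,y)$ commutes with $D$. On these matrices, $\Phi$ has symmetric spectrum and, by (ii), no eigenvalue in $(-1,0)$. Its eigenspaces for $1$ and $-1$ are $\mathbb RD$ and $\mathbb RD\Sigma$. Moreover, $\Phi$ annihilates the off-diagonal blocks for $(x,y)$. With $\theta=(x,y)$, we obtain
$$
\|b(x,y)\|^2=\frac{(\theta^\top D\theta)^2-(\theta^\top D\Sigma\theta)^2}{\|D\|^2}=\frac{4\|x\|^2\|y\|^2}{\|D\|^2}.
$$
So this summand is normed. ∎

#### 3.4.2 Proof of Corollary 2.4

Let $\rho$ be the rank of $\langle b(x,y),b(x',y')\rangle$ as a bilinear form in $x\otimes x'$ and $y\otimes y'$. Let $\alpha$ be the dimension of the space of pairs $(g,h)$ with $b(gx,y)=b(x,hy)$. The block form of $K$ gives $\operatorname{rank}\Phi=2\rho$ and $\dim\mathcal E=2\alpha$. So (c) reads $\rho=\alpha$.

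1. The form is $\sum_{l,l'}\langle x_l,x'_{l'}\rangle\langle y_l,y'_{l'}\rangle$. Thus $\rho$ counts the ordered pairs with $U_l\not\perp U_{l'}$ and $V_l\not\perp V_{l'}$. Testing on single columns shows that $\alpha$ counts the ordered pairs with $U_l\subset U_{l'}$ and $V_{l'}\subset V_l$. The second set is contained in the first, which is symmetric. Equality is therefore the stated condition.

2. The form has one independent term for each common lag, so $\rho=2\min(s,t)-1$. Regard filters as polynomials. The identity $g(x)y=xh(y)$ makes $g$ and $h$ multiplication by one rational function, which the degree bounds force to be constant. So $\alpha=1$.

3. Setting $x=y'=1$ shows that $\rho$ is at least the dimension of the algebra. The pairs $(g,h)$ correspond to the elements $w$ with $(xw)y=x(wy)$ for all $x,y$. So $\rho=\alpha$ forces associativity. The algebra $\mathcal R$ in Lemma 3.6 is then the product of the given algebra and its opposite. It is closed under transposition, hence semisimple. Conversely, in a unital matrix algebra closed under transposition, $\langle xy,x'y'\rangle=\operatorname{tr}\big((x^\top x')(y'y^\top)\big)$. Both $\rho$ and $\alpha$ then equal its dimension. ∎

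### 3.5 Analysis for Matrix Completion

*Proof of Theorem 2.5.* Absorb the width into $K$. Section 3.3.1 used only tameness, so there is a spurious point $\Theta_0$ with at most $2kd$ rows, for some data $M_0$. Replace $M_0$ by $(1-t)M_0+t\beta(\Theta_0)$ with small $t>0$. The point remains spurious, and the kernel of its Hessian is now contained in $\ker d\beta(\Theta_0)=\Theta_0\mathfrak g$. Let $\pi$ be the projector onto this space.

For the tiled data, the variables are $\Theta_1,\dots,\Theta_m$. Let $\bar\Theta$ be their mean, and put $C=m^{-1}\sum_a(\Theta_a-\bar\Theta)^\top(\Theta_a-\bar\Theta)$. The expected loss, divided by $m^2$, is
$$
f_{M_0}(\bar\Theta)+2\langle\Phi(\bar\Theta^\top\bar\Theta),C\rangle+\langle C,\Phi(C)\rangle.
$$
Add $\|\pi(\bar\Theta-\Theta_0)\|^2$ to this function and to its sampled version. Call the results $F$ and $F_\Omega$.

Use the norms $\|\Delta\|_2^2=m^{-1}\sum_a\|\Delta_a\|^2$ and $\|\Delta\|_\infty=\max_a\|\Delta_a\|$, and take derivatives with respect to the first. At the constant configuration $\Theta_0$, the gradient of $F$ vanishes. Its Hessian $\mathsf H$ acts by one fixed positive definite operator on the mean and by another on the deviations. So $\mathsf H^{-1}$ is bounded in both norms, uniformly in $m$.

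Each entry position of the tile has an $m\times m$ Bernoulli sampling matrix. With probability tending to one, all row and column sums of these matrices are $pm(1+o(1))$, and their centered versions have spectral norm $o(m)$. At the constant configuration, $\nabla F_\Omega$ is then $o(1)$ in both norms. The Hessian is $\mathsf H+\mathsf E$, where
$$
\|\mathsf E\Delta\|_2\le o(1)\|\Delta\|_2,\qquad\|\mathsf E\Delta\|_\infty\le o(1)\|\Delta\|_\infty+O(1)\|\Delta\|_2.
$$
For a large constant $\Lambda$, the operator $\mathsf H^{-1}\mathsf E$ therefore has norm at most $1/4$ for $\|\cdot\|_\infty+\Lambda\|\cdot\|_2$.

Moving the configuration by a bounded $\Delta$ changes each diagonal Hessian block by $O(\|\Delta\|_\infty)$, and each other block by $O(\|\Delta\|_\infty/m)$. Thus $\Delta\mapsto\Delta-\mathsf H^{-1}\nabla F_\Omega(\Theta_0+\Delta)$ is a contraction of a small ball of fixed radius. Its fixed point has norm $o(1)$ and gives a local minimizer of $F_\Omega$, since the Hessian there is positive definite.

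The sampled loss is invariant under right multiplication by $e^g$, for $g\in\mathfrak g$. Near this minimizer, $g\mapsto\pi(\bar\Theta e^g-\Theta_0)$ is a submersion onto $\Theta_0\mathfrak g$. Hence the added term vanishes at the minimizer, and a small $g$ makes it vanish at any nearby point. We have therefore found a local minimizer of the sampled loss itself.

Its loss is $m^2(f_{M_0}(\Theta_0)+o(1))$. Choose $\Theta'$ with $f_{M_0}(\Theta')<f_{M_0}(\Theta_0)$. The constant configuration $\Theta'$ has loss $m^2(f_{M_0}(\Theta')+o(1))$, which proves the theorem. ∎

## 4 Discussion

Correlated parametric factorization was introduced as a sufficient condition for one method of proof. Up to isometry, it describes exactly the linearly parameterized families whose landscape is benign for all data. These families are built from ten models, and a finite test recognizes them. For any other family, the obstruction lies in the set of products, so a change of parameterization cannot remove it.

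The necessity statement concerns arbitrary data. It does not say that (1.2) is needed for exact recovery when the data lie in the model. It also concerns sizes that are large compared with the width, and we do not claim that the threshold $2kd$ is sharp. At width one, we have classified separated parameterizations. Proposition 3.5 restricts those with shared parameters, but their full classification at width one remains open.

## Appendix A: Proofs of Auxiliary Results

### A.1 Proof of Lemma 3.1

By reducedness, the column spaces of the components of $\beta(\Theta)$ span a space of dimension $d$ exactly when $\Theta$ has full column rank. This proves the first claim.

Padding $\Theta$ and $M$ with zeros preserves a spurious point, because the new rows add only nonnegative terms to the loss. The products of matrices of full column rank form an open subset of $\mathcal M_{n,1}$, and this subset is a single orbit of $\mathsf{GL}(n)$. It is semialgebraic and homogeneous, hence locally closed.

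A transitive continuous action of a second countable locally compact group on a locally compact Hausdorff space has open orbit maps (Helgason, 1978, Chapter II, Theorem 3.2). So $\beta$ maps neighborhoods of a spurious point onto neighborhoods in $\mathcal M_{n,1}$. The corresponding product is therefore a non-global local minimizer on $\mathcal M_{n,1}$. ∎

### A.2 Proof of Lemma 3.2

Direct sums of normalized tuples are normalized. An orbit closure contains the orbit closure of each of its points. We may therefore pass to limits repeatedly and treat direct summands separately.

**Anisotropic tuples.** Suppose that $v^\top Kv\ne0$ for all $v\ne0$. Testing on a top eigenvector of $P\succeq0$ gives $\langle P,\Phi(P)\rangle\ge c\|P\|^2$ for some $c>0$. Hence $\langle P,\Phi(P)\rangle-2\log\det P$ has a minimizer $P\succ0$. It satisfies $\Phi(P)=P^{-1}$, so $P^{1/2}KP^{1/2}$ is normalized with $D=I$.

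**Bipartite tuples.** Suppose that $K_c=\left(\begin{smallmatrix}0&C_c\\\pm C_c^\top&0\end{smallmatrix}\right)$. We use only block diagonal changes of basis, and argue by induction on the dimension.

Assume first that $x^\top Cy\ne0$ whenever $x,y\ne0$. Then $\|P^{1/2}CQ^{1/2}\|^2\ge c\|P\|\|Q\|$. So this quantity has a minimum over $P,Q\succ0$ with $\det P=\det Q=1$. After rescaling by the minimizer, stationarity gives $\sum_cC_cC_c^\top=\lambda I$ and $\sum_cC_c^\top C_c=\lambda'I$. A scalar rescaling makes $\lambda\lambda'=1$, and the tuple is normalized.

Otherwise, choose a maximal pair of nonzero subspaces $U,V$ with $U^\top CV=0$. With rows ordered as $(U,U^\perp)$ and columns as $(V^\perp,V)$,
$$
C=\begin{pmatrix}C'&0\\C'''&C''\end{pmatrix}.
$$
Reducedness and maximality imply that the bipartite tuples of $C'$ and $C''$ are reduced. Multiply the second block row by $t$ and the second block column by $1/t$, and let $t\to0$. The limit is $C'\oplus C''$, and induction applies. This also proves the claim about separated tuples.

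**General tuples.** Take a maximal subspace $U$ with $U^\top KU=0$. Write $\{v:U^\top Kv=0\}=U\oplus U_1$ and $\mathbb R^d=U\oplus U_1\oplus U_2$. Scale $U$ by $1/t$ and $U_2$ by $t$, and let $t\to0$. The limit is the direct sum of a bipartite tuple on $U\oplus U_2$ and a tuple on $U_1$. The first is reduced by construction. The second is anisotropic, by the maximality of $U$. ∎

### A.3 Proof of Lemma 3.3

1. From $DK=KD^{-1}$ we get $D^tK=KD^{-t}$, which gives the first identity. The identity for $g\in\mathfrak g$ follows from $gK_c^\top=-K_c^\top g^\top$.

2. The operator $\Phi$ maps $E_{s,t}=\{H:DH=sH,\ HD=tH\}$ into $E_{1/s,1/t}$. For $H$ and $H'$ in these two spaces,
$$
|\langle H',\Phi(H)\rangle|=|\langle H'K,KH\rangle|\le\|H'D\|\,\|DH\|=(s/t)\|H'\|\|H\|.
$$
Transposition gives the same bound with $t/s$. So $\Phi$ is a contraction, and its eigenvectors for $\pm1$ commute with $D$. For $S$ commuting with $D$,
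$$
\|SK\mp KS\|^2=2\|DS\|^2\mp2\langle DS,\Phi(DS)\rangle.
$$
This identifies the two eigenspaces.

3. Let $\nu=D^2g+g^\top D^2$ with $g\in\mathfrak g$. By part 1, $\Phi(\nu)=-(g+g^\top)$. So $\mathcal B$ is the orthogonal complement of $\mathcal N$ for the form. Since $\Phi(Dg)=-Dg^\top$,
$$
\langle\nu,\Phi(\nu)\rangle=-2\langle Dg,Dg-\Phi(Dg)\rangle\le0.
$$
Equality forces $g\in\mathcal A_+$ and $g^\top=-g$, hence $\nu=0$. This proves negative definiteness and the splitting. Finally, $\langle D^2,g\rangle=\langle D,\Phi(Dg)\rangle=-\langle D^2,g\rangle$, so $D^2\in\mathcal B$.

4. Consider the $\mathcal N$-component of $e^{g^\top}Pe^g$ as a function of $g\in\mathfrak g$. Its derivative at $g=0$ is onto $\mathcal N$ when $P=D^2$, and hence for all $P$ near $D^2$. By the implicit function theorem, each $\Theta$ near $\Theta_0$ can be moved by a small $g$ to a point $\Theta e^g$ whose Gram matrix lies in $\mathcal B$. This does not change $f_M$. ∎

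### A.4 Proof of Lemma 3.4

By (3.2), the linear map $N'\mapsto L_{N'}(I)$ has range $\mathfrak g^\perp$. It sends $K$ to $D^2$. So there is an $N'$ with $L_{N'}(I)=G^\top G$, and $N'\to K$ as $G\to D$.

Put $N=G^{-\top}N'G^{-1}$. Then $L_N(G)=G$, and hence $L_N(GS)=GS$ for all $S\in\mathcal A_+$. Also $N\to D^{-1}KD^{-1}=K$, so $L_N\to\Phi$.

The operator $\Phi$ has exactly $\dim\mathcal A_+$ eigenvalues equal to $1$, and the others are at most $1-2\gamma$ for some $\gamma>0$. For $G$ near $D$, continuity of eigenvalues shows that $L_N$ is at most $1-\gamma$ on $(G\mathcal A_+)^\perp$. This is the required inequality. ∎
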